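# Sufficient Measurements for Vector Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many designed measurements are needed to replace full observation of a vector of Poisson counts. The rate vector is a nonnegative combination of $T$ known topics, with total rate at most $N$, and each measurement is an independent Poisson count of a masked sum of the rates. The following bounds are sharp in the worst case over the topics, up to logarithmic factors. First, order $T^{3/2}$ adaptively chosen binary measurements suffice to simulate the full count vector to constant accuracy in total variation, and for $N\ge T$ this many are necessary. Second, with $m$ measurements chosen in $r$ rounds, the minimax squared Hellinger error of signal recovery is $(T^2/m)^{1-2^{-r}}N^{2^{-r}}$, provided that $mN\ge T^2$ and that $T$ and $m/T$ exceed suitable powers of $\log(mN)$. Third, for $T$ of order $\log^3N$, matching the classification accuracy of the full counts in $r$ rounds takes $N^{1/(2^r-1)}$ measurements. A matrix fixed in advance may therefore need nearly $N$ rows on a problem that about $\log\log N$ rounds solve with polylogarithmically many.

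## 1 Introduction

Designed projections can be far more informative than random ones. This was shown for Gaussian measurements by optimizing mutual information [2]. Wang et al. [1] carried the approach over to count data, deriving gradients of mutual information for the vector Poisson channel and using them to design binary measurement matrices. In their experiments on topic models, the designed measurements approached the performance obtained by counting every word. On a photon-counting spectrometer [3], a handful of designed measurements classified ten chemicals.

These experiments raise a question that a gradient cannot settle: how many designed measurements are as good as the full vector of counts? For Gaussian noise the answer is the dimension of the signal subspace. The lower bounds for Poisson compressive sensing in [5], which complement the upper bounds of [4], concern sparse signals and matrices with restricted-isometry properties. They do not say what an arbitrary design can achieve in the model of [1].

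This paper answers the question for that model, in the worst case over the topics and up to logarithmic factors. The answer differs from the Gaussian one in two ways. The number of measurements needed to reproduce the counts grows as the power $3/2$ of the number of topics. Moreover, no method of optimizing a single matrix can come close to this in general. The measurements must depend on earlier counts, and we quantify the value of each additional round of design, for both signal recovery and classification.

The upper bounds use explicit binary designs, which apply to every topic matrix and need no prior. The lower bounds hold for all designs, including those that know the prior.

## 2 Compressive Measurements and Full Observation

### 2.1 Motivation

Let $W$ be the full vector of counts and $Y$ the compressive data. The criteria of [1] are $I(X;Y)$ for the rate vector $X$, and $I(C;Y)$ for a class label $C$. Their natural benchmarks are $I(X;W)$ and $I(C;W)$.

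A comparison that covers all tasks at once is due to Le Cam [7]. Suppose one can generate from $Y$ a vector whose law is within $\varepsilon$ of the law of $W$ in total variation, whatever the value of $X$. Then any procedure written for $W$ can be run on $Y$, and its risk under any loss in $[0,1]$ changes by at most $\varepsilon$.

### 2.2 Existing results for Gaussian measurements

Suppose $X$ lies in a known subspace of dimension $T$ and is observed in white Gaussian noise. Projection onto an orthonormal basis of the subspace is a sufficient statistic, and the full observation can be regenerated from it exactly. Thus $T$ fixed measurements serve every prior, every task and every signal strength.

### 2.3 Signal-dependent noise

For Poisson data, a weak component of the signal is best seen at words where the strong components vanish. A measurement that admits other words also admits their noise, and the quiet words are not known in advance.

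Informally, a round of $m$ measurements reduces a squared Hellinger error $D$ to about $\sqrt{DT^2/m}$, until the error reaches $T^2/m$. Once the error is $D$, about $D$ counts remain in doubt, and settling them individually costs $TD$ further measurements. Balancing $T^2/D$ against $TD$ gives $T^{3/2}$. We show that these costs can be attained and that the resulting rates cannot be improved.

## 3 Vector Poisson Data

### 3.1 Model

Write $|v|=\sum_j|v_j|$, and let $T,N\ge2$. The topic matrix $\Psi\in\mathbb R_+^{n\times T}$ is known, and the rate vector belongs to

$$\mathcal X=\{\Psi s:\ s\in\mathbb R_+^T,\ |\Psi s|\le N\}.$$

The full observation $W$ has independent entries $W_j\sim\mathrm{Pois}(x_j)$, and its law is denoted $P_x$. A measurement with *mask* $\phi\in[0,1]^n$ returns a fresh count with law $\mathrm{Pois}(\langle\phi,x\rangle)$.

An *$(m,r)$-design* makes at most $m$ measurements in at most $r$ rounds. The masks of a round may depend on a random seed and on the counts of earlier rounds. Repetitions of a mask are counted separately. We write $r=\infty$ when the number of rounds is unrestricted. The record $Y$ consists of the seed and the counts. The case $r=1$ is the model $Y\sim\mathrm{Pois}(\Phi X)$ of [1], without detector dark current.

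A design is *binary* if all its masks lie in $\{0,1\}^n$. It *$\varepsilon$-reproduces* $W$ if some randomized function $\hat W$ of $Y$ satisfies

$$\sup_{x\in\mathcal X}\mathrm{TV}\big(\mathrm{Law}_x(\hat W),P_x\big)\le\varepsilon .$$

Logarithms are natural unless marked, and implied constants are absolute. All proofs appear in the Supplementary Material.

### 3.2 Number of Measurements for Reproducing the Counts

**Theorem 1.**

*(a) For every $\Psi$ and $0<\varepsilon\le1/2$, there is a binary design that $\varepsilon$-reproduces $W$ with*
$$m=O\big(\varepsilon^{-1}\,T^{3/2}\log^3(nTN/\varepsilon)\big)$$
*measurements in $O(\log\log(TN/\varepsilon))$ rounds.*

*(b) For every sufficiently large $T$, there is a $\Psi$ with $\log n=O(\log^2T)$ such that, for all $N\ge T$, every design that $\frac13$-reproduces $W$ has*
$$m=\Omega\big(T^{3/2}/\log^{5/2}T\big).$$
*This holds for any number of rounds.*

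### 3.3 Number of Measurements for Signal Recovery

We measure error by $h^2(x,y)=\sum_j(\sqrt{x_j}-\sqrt{y_j})^2$. For $r\in\{1,2,\dots,\infty\}$, put

$$\rho_r=\Big(\frac{T^2}{m}\Big)^{1-2^{-r}}N^{2^{-r}}.$$

**Theorem 2.** *Let $\Lambda=\log(mN)$, and let $A$ be a sufficiently large absolute constant.*

*(a) If $m\ge AT\Lambda^2$, then for every $\Psi$ there are a binary $(m,r)$-design and an estimate $\hat x$ with*
$$\sup_{x\in\mathcal X}\mathbb E\,h^2(\hat x,x)=O(\Lambda^2\rho_r).$$

*(b) If $T\ge A\Lambda^3$ and $mN\ge T^2$, then there is a $\Psi$ for which every $(m,r)$-design and every estimate satisfy*
$$\sup_{x\in\mathcal X}\mathbb E\,h^2(\hat x,x)=\Omega(\rho_r/\Lambda^4).$$

A fixed matrix thus has worst-case error of about $T\sqrt{N/m}$, while an unrestricted design has error of about $T^2/m$, up to logarithmic factors.

### 3.4 Number of Measurements for Classification

**Theorem 3.**

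*(a) For every $\Psi$, $r$ and $0<\varepsilon\le1/2$, there is a binary $(m,r)$-design that $\varepsilon$-reproduces $W$ with*
$$m=O\Big(\varepsilon^{-2}T^2\,(N/\varepsilon^2)^{1/(2^r-1)}\log^4(TN/\varepsilon)\Big).$$
*Its Bayes error exceeds that of $W$ by at most $\varepsilon$, for every label and every prior on $\mathcal X$.*

*(b) For every sufficiently large $N$, there is a $\Psi$ with $T=\lceil\log^3N\rceil$ and the following property. For every $r$ such that*
$$m=\big\lfloor N^{1/(2^r-1)}/\log^{10}N\big\rfloor\ge1,$$
*there is a joint law of a uniform label $C\in\{0,1\}$ and $X\in\mathcal X$ under which $W$ has Bayes error at most $1/N$, while every $(m,r)$-design has Bayes error at least $0.45$.*

In part (b), $W$ carries almost one bit about $C$, whereas $I(C;Y)\le0.1$ bit by the inequality of Hellman and Raviv [18]. The exponents for one, two and three rounds are $1$, $1/3$ and $1/7$. At this value of $T$, the number of rounds that is necessary and sufficient for a polylogarithmic number of measurements is $(1+o(1))\log_2\log N$.

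The upper bounds also control the two criteria of [1].

**Corollary 1.** *Let $(C,X)$ have any law with $X\in\mathcal X$ and $C\in\{1,\dots,L\}$. The designs of Theorems 1(a) and 3(a) satisfy*
$$I(C;Y)\ge I(C;W)-\varepsilon\log L-H_2(\varepsilon),$$
*where $H_2$ is the binary entropy. The design of Theorem 2(a) satisfies*
$$I(X;Y)\ge I(X;W)-O(\Lambda^3\rho_r).$$

### 3.5 Relationship to known results

Mota, Saxena and Vilela [6] characterize photon-counting codes that maximize Fisher information at a given parameter value. Our lower bounds measure the cost of not knowing that value.

The other closely related work concerns inference from quantized samples.

- Acharya, Canonne and Tyagi [8] simulate a sample from an unstructured distribution, using a number of one-bit messages linear in the alphabet size.
- Pensia, Jog and Loh [9] show that one-bit messages cost only a logarithmic factor for two hypotheses, and can cost a nearly linear factor for many.
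- The term $T^2/m$ has a counterpart in the bounds of Barnes, Han and Özgür [10].
- Chen, Kairouz and Özgür [11] estimate unstructured distributions by localizing and then refining.
- Dagan and Feldman [12] prove that interaction is necessary for learning large-margin classifiers.

To our knowledge, neither the exponent $3/2$ nor the dependence on $r$ above was previously known.

Several of our tools have precedents. Lemma 1 is a variant of Lewis weights [13] and of the leverage-reducing reweighting in [14]. The square-root saving for bright words in Section C is the one behind Gaussian sample amplification [15]. The schedule used there for dim words comes from batched bandits [16]. Bounding information one coordinate at a time follows [17].

## 4 Applications

### 4.1 Topic Models

The results apply when counts can be drawn repeatedly from a source with fixed topic weights, such as a stationary stream of text. Theorem 1 then allows any inference algorithm for word counts to be run on counts of word sets. The dictionary size enters only logarithmically, and no separation between the topics is assumed.

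### 4.2 Chemical Sensing

In the spectrometer of [1, 3], a mask is a setting of the micromirrors and $m$ is the total exposure time. The background $\lambda_0$ of [1] passes through the mask, so it is covered by adding one column to $\Psi$. Dark current that arises in the detector itself is not covered by our upper bounds.

### 4.3 Details on Designing $\Phi$

The basic round computes a reference rate vector, orthonormalizes the topics in the Fisher metric of that vector, and uses the binary digits of the resulting score functions as masks. A round of the design in Theorem 2 has only $O(T\log(mN))$ distinct masks, and the remaining measurements are repetitions.

## 5 Conclusions

Counts generated by $T$ known topics can be reproduced from about $T^{3/2}$ binary measurements, and the exponent is optimal. Achieving such compression for every topic matrix requires feedback, whose value has been determined round by round, up to logarithmic factors, in the ranges stated above.

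The lower bounds use specially constructed topics with quasi-polynomially many words, so particular corpora may be much easier. We do not claim that the dependence on $\varepsilon$ is optimal. It remains open whether classification alone can always be done with about $T$ adaptive measurements.

---

# Supplementary Material

## A Lemmas for the Upper Bounds

Let $V$ be the column span of $\Psi$, of dimension $d\le T$. Delete the words whose rows in $\Psi$ are zero. We write $\|\cdot\|$ for Euclidean and operator norms.

For $z\in(0,\infty)^n$, put $\|f\|_z^2=\sum_jf_j^2/z_j$. Choose an orthonormal basis $e_1,\dots,e_d$ of $(V,\|\cdot\|_z)$, and define

$$g_t(j)=e_t(j)/z_j,\qquad K_z(j)=\sum_tg_t(j)^2 .$$

Then $\sum_jz_jg_s(j)g_t(j)=\delta_{st}$ and $\sum_jz_jK_z(j)=d$. Every $x\in V$ equals $\sum_t\langle g_t,x\rangle e_t$.

**Lemma 1.** *For $y\in\mathbb R_+^n$ and $\kappa>0$, there is a positive vector $z\ge y$ with $|z-y|\le T/\kappa$ and $K_z(j)\le\kappa$ for all $j$. It satisfies $x\le\kappa N z$ for all $x\in\mathcal X$.*

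*Proof.* Let the columns of $U$ be a Euclidean orthonormal basis of $V$. Minimize

$$\log\det\big(U^\top\mathrm{diag}(z)^{-1}U\big)+\kappa|z|$$

over positive $z\ge y$. All eigenvalues of the matrix are at least $1/|z|$, and the largest diverges if some $z_j\to0$. The objective therefore diverges both as $|z|\to\infty$ and as $z_j\to0$, so a minimum exists.

The partial derivative in $z_j$ is $\kappa-K_z(j)$. At the minimum it is nonnegative, and it vanishes when $z_j>y_j$. Hence

$$|z-y|\le\sum_{j:\,z_j>y_j}z_jK_z(j)/\kappa\le T/\kappa .$$

Finally, let $q=\max_jx_j/z_j$. Cauchy–Schwarz gives $q^2\le\kappa\|x\|_z^2\le\kappa q|x|$, so $q\le\kappa N$. ∎

**Lemma 2.** *Let $\|g\|_\infty\le G$, and let $b,k\ge1$ be integers. There is a vector $\bar g$ with $\|g-\bar g\|_\infty\le2^{-b}G$ such that one round of $2bk$ binary measurements gives an unbiased estimate of $\langle\bar g,x\rangle$ with variance at most $\sum_jg_j^2x_j/k$. The estimate is a weighted sum of the counts, with weights at most $G/k$ in absolute value.*

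*Proof.* Keep the first $b$ binary digits of $g_+/G$ and of $g_-/G$, writing $1=0.111\ldots$. This gives $\bar g=\sum_{l=1}^{2b}w_l\phi_l$, where the $\phi_l$ are binary, $|w_l|\le G$, and $\sum_lw_l^2\phi_l(j)\le g_j^2$. Measure each $\phi_l$ a total of $k$ times, and weight its counts by $w_l/k$. ∎

**Lemma 3.** *Suppose $K_z\le\kappa$ and $2^b\ge2\sqrt{T\kappa|z|}$. One round of at most $2bTk$ binary measurements gives an estimate*

$$\tilde x=x+\sum_t(B^{-1}\xi)_t\,e_t,$$

*where $B$ is a known matrix with $\|B^{-1}\|\le2$, and the $\xi_t$ are independent and centered. It satisfies*

$$\mathbb E\|\tilde x-x\|_z^2\le\frac4k\sum_jK_z(j)x_j. \tag{1}$$

*If $x\le z$, then $\mathrm{Var}\,\xi_t\le1/k$. In that case, for $0<u\le k/\kappa$, each of the inequalities*

$$|\xi_t|\le2\sqrt{u/k},\qquad|\tilde x_j-x_j|\le4z_j\sqrt{K_z(j)u/k} \tag{2}$$

*fails with probability at most $2e^{-u}$.*

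*Proof.* Apply Lemma 2 to each $g_t$ with $G=\sqrt\kappa$, and let $\xi_t$ be the error of the resulting estimate. Put $B_{ts}=\langle\bar g_t,e_s\rangle$. Since $|f|\le\sqrt{|z|}\,\|f\|_z$, each row of $B-I$ has norm at most $2^{-b}\sqrt{\kappa|z|}$. Thus $\|B-I\|\le1/2$.

If $x=\sum_tc_te_t$, the vector of estimates is $Bc+\xi$. Multiplying by $B^{-1}$ gives the coefficients of $\tilde x$. The variance bound of Lemma 2 yields (1), and also $\mathrm{Var}\,\xi_t\le1/k$ when $x\le z$.

We use Bernstein's inequality in the following form [19]. A centered weighted sum of independent Poisson variables, with variance at most $s^2$ and weights at most $w$ in absolute value, exceeds $s\sqrt{2u}+wu/3$ in absolute value with probability at most $2e^{-u}$.

For $\langle v,\xi\rangle$ we may take $s=\|v\|/\sqrt k$ and $w=\|v\|\sqrt\kappa/k$. Since $u\le k/\kappa$, the threshold is at most $2\|v\|\sqrt{u/k}$. Both parts of (2) follow, because $(\tilde x_j-x_j)/z_j=\langle v,\xi\rangle$ for a vector with $\|v\|\le2\sqrt{K_z(j)}$. ∎

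## B Lemmas for the Lower Bounds

### The topics

Words are the strings $j=(j_1,\dots,j_\ell)\in\{1,\dots,T\}^\ell$, so $n=T^\ell$. Define

$$\Psi_{jt}=\frac{\#\{l:j_l=t\}}{\ell\,T^{\ell-1}},\qquad\text{so that}\qquad(\Psi s)_j=\frac{T}{n\ell}\sum_{l=1}^\ell s_{j_l}. \tag{3}$$

Each column of $\Psi$ sums to one. We identify vectors in $\{0,1\}^T$ with sets of letters. A word *meets* a set if one of its letters lies in the set, and *avoids* it otherwise.

For a mask $\phi$, put $\nu=|\phi|/n$ and $\psi=\Psi^\top\phi$. Then

$$0\le\psi_t\le1,\qquad\sum_t\psi_t=T\nu. \tag{4}$$

The next lemma says that a mask of non-negligible size is very unlikely to block a random set of topics.

**Lemma 4.** *Fix a mask with $\nu\ge e^{-\ell/8}$, and let $\sigma$ have independent $\mathrm{Bernoulli}(p)$ entries. Then*
$$\Pr\big(\langle\psi,\sigma\rangle<\nu pT/8\big)\le e^{-pT/16}.$$

*Proof.* The distribution $\phi/|\phi|$ on words has KL divergence at most $\log(1/\nu)\le\ell/8$ from the uniform distribution. The average of its $\ell$ marginals is $q=\psi/(T\nu)$. Superadditivity and convexity of divergence give $\mathrm{KL}(q\|\mathrm{unif})\le1/8$. By Pinsker's inequality, $\mathrm{TV}(q,\mathrm{unif})\le1/4$.

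Consequently at least $T/2$ letters have $q_t\ge1/(2T)$, that is, $\psi_t\ge\nu/2$. By Chernoff's bound, $\sigma$ contains at least $pT/4$ of these letters, except with probability $e^{-pT/16}$. ∎

### The prior and the floored experiment

Fix a budget $m$, an integer $R\ge1$ and a number $M\ge2$. Put

$$p=\frac1{2\ell R},\qquad\eta=\frac{10^{-4}p^2T}{mR},$$

and assume

$$\ell\ge8\log(100mM),\qquad pT\ge10^4R+32\log m,\qquad T\ge5\ell^2. \tag{5}$$

Let $\sigma=(\sigma^1,\dots,\sigma^R)$ consist of independent vectors with independent $\mathrm{Bernoulli}(p)$ entries. The signal is $X=\Psi S$, where

$$S=\sum_{i=1}^Ra_i\sigma^i+S',\qquad M/T\ge a_1\ge\dots\ge a_R>0,$$

and $S'\ge0$ is independent of $\sigma$. A word avoids $\sigma$ if it avoids every $\sigma^i$. We consider two cases.

- **Case I.** The design has at most $R$ rounds, and $a_i^2\le\eta a_{i-1}$ for $2\le i\le R$. The *stage* of a measurement is its round.
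- **Case II.** The design has any number of rounds, $R=1$, and $a_1\le\eta$. Every measurement has stage 1.

In the *floored experiment*, the same design is run, but a measurement of stage $i$ has mean

$$\max\{\langle\phi,X\rangle,\ a_i\nu pT/8\}.$$

Call its record $Y^\circ$.

Suppose a bit of arbitrary bias selects between two Poisson means that are at least $F$ and differ by at most $\Delta$. Since $\mathrm{KL}(\mathrm{Pois}(\lambda)\|\mathrm{Pois}(\mu))\le(\lambda-\mu)^2/\mu$, the information in the count about the bit is at most

$$\mathrm{Var}(\lambda)/\mathbb E\lambda\le\Delta^2/(4F). \tag{6}$$

**Lemma 5.** *Suppose $S=a\tau+S''$, where $\tau\in\{0,1\}^T$ has independent entries and $S''$ is a function of a variable $Z$ independent of $\tau$. Let $Y'$ be the part of $Y^\circ$ through stage $i$. Then*

$$I(\tau;Y'\mid Z)\le\sum_tI(\tau_t;Y'\mid\tau_{-t},Z)\le\frac{2ma^2}{pa_i}.$$

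*Proof.* The first inequality follows from the chain rule and the independence of the $\tau_t$.

For the second, pad $Y'$ with zero masks to length $m$, and expand each term over the measurements by the chain rule. Given the past, the next mask is fixed. Changing $\tau_t$ changes the mean by at most $a\psi_t$, and the mean is at least $a_i\nu pT/8$. By (6) and (4), one measurement with $\nu>0$ contributes to the sum over $t$ at most

$$\frac{2a^2\sum_t\psi_t^2}{a_i\nu pT}\le\frac{2a^2}{pa_i}.$$

A zero mask contributes nothing. ∎

**Lemma 6.** *In both cases, the laws of $(\sigma,S',Y)$ and $(\sigma,S',Y^\circ)$ are within $0.02$ in total variation.*

*Proof.* In the floored experiment, let $E_i$ be the event that some mask of stage $i$ has $\nu\ge e^{-\ell/8}$ and $\langle\psi,\sigma^i\rangle<\nu pT/8$.

The masks of stage $i$ are determined by a record $Y'$. In Case I this is the record of the earlier stages, which is just the seed if $i=1$. In Case II it is the whole record. In either case Lemma 5 gives

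$$I(\sigma^i;Y')\le2m\eta/p=2\cdot10^{-4}pT/R .$$

If $\sigma^i$ and $Y'$ were independent, Lemma 4 and (5) would bound the probability of $E_i$ by $me^{-pT/16}\le e^{-pT/32}$. Apply the inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ to the joint law and the product law. This yields

$$\Pr(E_i)\le\frac{32\,(2\cdot10^{-4}pT/R+\log2)}{pT}\le\frac{0.01}{R}.$$

Now write each floored count as a true count plus an independent extra Poisson count. The two experiments can be coupled to agree until the first nonzero extra count. Outside $\bigcup_iE_i$, the floor is active only for masks with $\nu<e^{-\ell/8}$. The extra counts of such masks have total mean at most $ma_1Te^{-\ell/8}\le0.01$. ∎

## C Proof of Theorem 1

### Upper bound

Put $\Lambda=\log(nTN/\varepsilon)$. Let $u$ be an integer that is a sufficiently large constant multiple of $\Lambda$, and set

$$\kappa=\lceil\sqrt T/\varepsilon\rceil,\qquad k=2^{10}u\kappa,\qquad D=T/\kappa\le\varepsilon\sqrt T .$$

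For a vector $z\ge x$ with $K_z\le\kappa$, define $\omega_j=z_jK_z(j)/\kappa$. Then $\omega\le z$ and $|\omega|\le D$. By (2), a round of Lemma 3 satisfies

$$|\tilde x_j-x_j|\le\tfrac18\sqrt{z_j\omega_j}\le z_j/8\quad\text{for all }j, \tag{7}$$

except with probability $2ne^{-u}$.

**Step 1: an upper envelope.** Lemma 1, applied to the zero vector with parameter $1/N$, gives $y\ge x$ with $|y|\le TN$. Apply Lemma 1 to this $y$, with parameter $\kappa$, to obtain the initial $z$.

Then repeat the following. Run a round of Lemma 3, set

$$y_j=\min\Big\{z_j,\ \big(\tilde x_j+\tfrac18\sqrt{z_j\omega_j}\big)_+\Big\},$$

and obtain the next vector $z'$ from $y$ by Lemma 1 with parameter $\kappa$.

Suppose (7) holds, and put $\gamma=(z-2x)_+$. Then $z'\ge y\ge x$, and

$$y_j\le x_j+\tfrac14\sqrt{2x_j\omega_j}+\tfrac14\sqrt{\gamma_j\omega_j}\le2x_j+\tfrac1{32}\omega_j+\tfrac14\sqrt{\gamma_j\omega_j}.$$

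Summing over $j$ and using Cauchy–Schwarz gives

$$|(z'-2x)_+|\le\tfrac{33}{32}D+\tfrac14\sqrt{|\gamma|D}.$$

So a bound $|\gamma|\le2D\beta$ with $\beta\ge1$ improves to $2D\sqrt\beta$ in one round. Initially we may take $\beta=1+N\kappa$. After $\lceil\log_2\log_2(1+N\kappa)\rceil$ rounds we have

$$x\le z,\qquad|(z-2x)_+|\le4D .$$

This $z$ is now fixed. Whatever the counts, $|z|$ grows by at most $D$ per round, so $b=O(\Lambda)$ suffices throughout.

**Step 2: bright and dim words.** Run one more round. Call $j$ *bright* if $\tilde x_j\ge z_j/4$, and *dim* otherwise. Under (7), bright words have $x_j\ge z_j/8$. Dim words have $x_j<3z_j/8$, so $z_j\le4(z_j-2x_j)$. Hence

$$\sum_{j\text{ dim}}z_j\le16D. \tag{8}$$

By the choice of $u$, (7) holds in all rounds so far, except with probability $\varepsilon/8$. Condition on a record for which it does. The next two steps use fresh measurements, so their outputs are conditionally independent.

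**Step 3: the bright words.** Run a new round of Lemma 3, and output independent counts $\mathrm{Pois}((\tilde x_j)_+)$ for the bright words.

Put $\alpha=2\sqrt{u/k}$, so that $\alpha^2=1/(256\kappa)$. Let $E$ be the event that $\max_t|\xi_t|\le\alpha$ and $\tilde x_j\ge0$ for all bright $j$. By (2) and (7),

$$\Pr(E^c)\le2(n+T)e^{-u}\le2^{-10}\varepsilon^2 .$$

Let $Q$ be the law of the output given $E$, and let $P$ be the law of the bright part of $W$. Poisson likelihoods satisfy

$$\sum_w\frac{P_y(w)P_{y'}(w)}{P_x(w)}=\exp\sum_j\frac{(y_j-x_j)(y'_j-x_j)}{x_j}.$$

With primes denoting an independent copy, it follows that

$$1+\chi^2(Q\|P)=\Pr(E)^{-2}\,\mathbb E\big[\mathbf 1_E\mathbf 1_{E'}\exp(\xi^\top\Gamma\xi')\big].$$

Here $\Gamma$ is the symmetric matrix of the quadratic form $\xi\mapsto\sum_{j\text{ bright}}(\tilde x_j-x_j)^2/x_j$. Since $x_j\ge z_j/8$ and $\|B^{-1}\|\le2$, we have $0\preceq\Gamma\preceq32I$.

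Fix $\xi$ in $E$ and put $\theta=\Gamma\xi$. Then $\|\theta\|\le32\alpha\sqrt T$, so $|\theta_t|\alpha\le\sqrt T/(8\kappa)\le1$. The polynomial $1+s+s^2$ is positive everywhere, and it dominates $e^s$ on $[-1,1]$. By independence of the $\xi'_t$,

$$\mathbb E_{\xi'}\big[\mathbf 1_{E'}e^{\langle\theta,\xi'\rangle}\big]\le\prod_t\mathbb E\big[1+\theta_t\xi'_t+(\theta_t\xi'_t)^2\big]\le e^{\|\theta\|^2/k}\le e^{4T/(\kappa k)}\le e^{\varepsilon^2/256}.$$

Thus $\chi^2(Q\|P)\le\varepsilon^2/64$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the output is within $\varepsilon/16+\Pr(E^c)\le\varepsilon/8$ of $P$.

**Step 4: the dim words.** For each dim $j$, generate $\mathrm{Pois}(z_j)$ points $(j,U)$ with independent uniform marks $U\in[0,1]$. Put $q_j=x_j/z_j\le1$. Keeping exactly the points with $U\le q_j$ would give the dim part of $W$. We make these comparisons by measurement.

Set

$$\delta=2^{-10}/\sqrt T,\qquad\delta_i=\delta^{1-2^{-i}},\qquad i_0=\lceil\log_2\log_2(1/\delta)\rceil .$$

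Then $\delta_0=1$, $\delta_{i_0}\le2\delta$ and $\delta_{i-1}/\delta_i^2=1/\delta$.

The vector $f=\sum_tg_t(j)g_t$ satisfies

$$\langle f,x\rangle=q_j,\qquad\|f\|_\infty\le\kappa,\qquad\sum_lf_l^2x_l\le K_z(j).$$

Apply Lemma 2 to $f$ with $\lceil32K_z(j)/\delta_i^2\rceil$ repetitions, and with $b=O(\Lambda)$ chosen so that $2^{-b}\kappa N\le\delta/2$. By Chebyshev's inequality, the estimate is within $\delta_i$ of $q_j$ with probability at least $7/8$. The median $\hat q$ of $O(u)$ copies fails with probability at most $e^{-u}$.

In round $i=1,\dots,i_0$, compute such a $\hat q$ for every undecided point. Keep the point if $U<\hat q-\delta_i$, and discard it if $U>\hat q+\delta_i$. Discard all points that remain undecided at the end.

By (8), some estimate fails with probability at most $16Di_0e^{-u}\le\varepsilon/8$. If none fails, every decision made in these rounds is correct, and a point enters round $i$ only if $|U-q_j|\le2\delta_{i-1}$. A point can then remain undecided at the end only if $|U-q_j|\le4\delta$. Such a point exists with probability at most $8\delta\cdot16D\le\varepsilon/8$.

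When no estimate fails, the number of measurements is at most a random variable of expectation

$$O(bu)\sum_{i=1}^{i_0}\sum_{j\text{ dim}}4\delta_{i-1}z_j\Big(1+\frac{32K_z(j)}{\delta_i^2}\Big)=O\big(bu\,i_0(D+T/\delta)\big)=O(T^{3/2}\Lambda^3).$$

Abort the step, with output zero, if it would exceed $8/\varepsilon$ times this bound. By Markov's inequality, this adds at most $\varepsilon/8$ to the error.

The errors of the four steps total less than $\varepsilon$. Steps 1–3 use $O(\log\log(TN/\varepsilon))$ rounds, each of at most $2bTk=O(\varepsilon^{-1}T^{3/2}\Lambda^2)$ measurements. Step 4 uses $i_0$ rounds and $O(\varepsilon^{-1}T^{3/2}\Lambda^3)$ measurements. This proves (a).

### Lower bound

Use Case II with

$$M=T,\qquad\ell=\lceil8\log(100T^3)\rceil,\qquad m=\lfloor c\,T^{3/2}\ell^{-5/2}\rfloor,\qquad a_1=\eta,$$

where $c$ is a small absolute constant. Let $S'=a\tau$, where $\tau$ has independent $\mathrm{Bernoulli}(p)$ entries and $a=40/(pT)$. For large $T$, (5) holds, and

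$$|X|\le(\eta+a)T=O(\sqrt{T\ell}+\ell)\le T\le N .$$

Since $p=1/(2\ell)$, Lemma 5 gives, for small enough $c$,

$$I(\tau;Y^\circ\mid\sigma)\le\frac{2ma^2}{p\eta}=O\Big(\frac{m^2\ell^5}{T^3}\Big)\le10^{-3}. \tag{9}$$

Say that a count vector *passes* if it has a positive count on at least one word avoiding $\sigma$, and every such word meets $\tau$.

First consider $W$. Words avoiding both $\sigma$ and $\tau$ have rate zero. The total rate of the words avoiding $\sigma$ is

$$a\,|\tau\setminus\sigma|\,(1-|\sigma|/T)^{\ell-1}.$$

With probability tending to one, $|\sigma|\le T/\ell$ and $|\tau\setminus\sigma|\ge pT/2$, and then this rate is at least $5$. So $W$ passes with probability at least $0.98$.

Now consider any output $\hat W$ computed from $Y^\circ$. Let $J$ be the first word avoiding $\sigma$ on which $\hat W$ is positive. Passing requires that $J$ exist and meet $\tau$. If $\tau$ were independent of $(\sigma,Y^\circ)$, this would have probability at most $\ell p=1/2$. By (9) and Pinsker's inequality, its actual probability is at most $0.53$. By Lemma 6, an output computed from $Y$ passes with probability at most $0.55$.

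Hence, for some value of $(\sigma,\tau)$, the laws of $W$ and $\hat W$ differ by at least $0.43>1/3$. ∎

## D Proof of Theorem 2

Let $r_0=\lceil\log_2\log_2(mN)\rceil$, so that $(mN)^{2^{-r_0}}\le2$.

### Upper bound

Use $r'=\min(r,r_0)$ rounds, with

$$b=\lceil\log_2(2\sqrt{3TmN})\rceil,\qquad k=\lfloor m/(2bTr')\rfloor\ge1,\qquad D_\infty=480T/k=O(\Lambda^2T^2/m).$$

If $D_\infty\ge N$, the estimate $0$ suffices. Otherwise put $D_i=D_\infty(N/D_\infty)^{2^{-i}}$. We construct estimates $\hat x^i$ with $|\hat x^i|\le N$ and $\mathbb Eh^2(\hat x^i,x)\le D_i$, starting from $\hat x^0=0$.

Given $\hat x^i$, obtain $z$ from Lemma 1 with $y=2\hat x^i$ and $\kappa=T/D_i$. Then $|z|\le3N$ and $\kappa\le m$, so Lemma 3 applies. Run one round of it and put $\Delta=\tilde x-x$.

Let $\zeta_j=\big(\sqrt{x_j}-\sqrt{\hat x^i_j}\big)^2$. Since $x\le2\hat x^i+2\zeta\le z+2\zeta$, we have $\sum_jK_z(j)x_j\le T+2\kappa|\zeta|$. So (1) gives

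$$\mathbb E\|\Delta\|_z^2\le12T/k=D_\infty/40 .$$

Similarly $\hat x^i\le2x+2\zeta$, so $z\le4x+\gamma$ with $\gamma=4\zeta+(z-2\hat x^i)$. Here $\mathbb E|\gamma|\le5D_i$.

The loss of $\tilde x_+$ at word $j$ is at most $\min\{\Delta_j^2/x_j,|\Delta_j|\}$. If $\gamma_j\le4x_j$, then $z_j\le8x_j$ and the loss is at most $8\Delta_j^2/z_j$. Otherwise $z_j\le2\gamma_j$, and the loss is at most $|\Delta_j|\sqrt{2\gamma_j/z_j}$. By Cauchy–Schwarz,

$$\mathbb Eh^2(\tilde x_+,x)\le\tfrac15D_\infty+\tfrac12\sqrt{D_\infty D_i}\le\sqrt{D_\infty D_i}=D_{i+1}.$$

Let $\hat x^{i+1}$ be $\tilde x_+$, scaled down to total rate $N$ if it exceeds $N$. In square-root coordinates this is projection onto a ball containing $\sqrt x$, so the loss does not increase.

If $r'=r$, then $D_{r'}=O(\Lambda^2\rho_r)$. Otherwise $N/D_\infty\le mN$ gives $D_{r'}\le2D_\infty\le2D_r$, and the same bound holds.

### Lower bound

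Take $M=N$ and $\ell=\lceil8\log(100mN)\rceil$.

- If $r\le r_0$, use Case I with $R=r$, $a_1=N/(2RT)$ and $a_i=\sqrt{\eta a_{i-1}}$.
- If $r>r_0$, use Case II with $a_1=\eta$.

In both cases put $a=\sqrt{\eta a_R}$ and $S'=a\tau$, where $\tau$ has independent $\mathrm{Bernoulli}(1/(2\ell))$ entries. The hypothesis $T\ge A\Lambda^3$ gives (5). The hypothesis $mN\ge T^2$ gives $a_1\ge\eta$, so the amplitudes are nonincreasing, and $|X|\le(R+1)a_1T\le N$.

By Lemma 5,

$$\sum_tI(\tau_t;Y^\circ\mid\tau_{-t},\sigma)\le2m\eta/p\le10^{-4}T/\ell .$$

Let $J$ be an independent uniform word, and let $\tau_J$ be the restriction of $\tau$ to its letters. Each letter occurs in $J$ with probability at most $\ell/T$. The chain rule and the independence of the $\tau_t$ therefore give

$$I(\tau_J;Y^\circ\mid\sigma,J)\le10^{-4}. \tag{10}$$

Put $\mu=aT/(n\ell)$. Suppose $J$ avoids $\sigma$. By (3), $X_J\ge\mu$ if $J$ meets $\tau$, and $X_J=0$ otherwise. Guess that $J$ meets $\tau$ exactly when $\hat x_J>\mu/4$. A wrong guess then implies a loss of at least $\mu/4$ at $J$.

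The word $J$ has distinct letters and avoids $\sigma$ with probability at least $0.9\cdot\frac12$. A word with distinct letters avoids $\tau$ with probability between $0.5$ and $0.61$. Thus, if $\tau_J$ were independent of $(\sigma,Y^\circ)$ given $J$, the word would avoid $\sigma$ and the guess would be wrong with probability at least $0.45\cdot0.39>0.17$.

By (10), Pinsker's inequality and Lemma 6, this probability exceeds $0.1$ in the true experiment. Hence

$$\mathbb Eh^2(\hat x,X)\ge0.1\,n\mu/4=aT/(40\ell).$$

Finally, $\ell=O(\Lambda)$ and $R^3=O(\Lambda)$, so $\eta T=\Omega(T^2/(m\Lambda^3))$. In Case I,

$$aT=(\eta T)^{1-2^{-r}}\big(N/(2R)\big)^{2^{-r}}=\Omega(\rho_r/\Lambda^3).$$

In Case II, $aT=\eta T$ and $\rho_r\le2T^2/m$, which gives the same bound. ∎

## E Proof of Theorem 3

### Upper bound

The Hellinger affinity of $P_x$ and $P_y$ is $e^{-h^2(x,y)/2}$, so $\mathrm{TV}(P_x,P_y)\le h(x,y)$. It therefore suffices to obtain $\mathbb Eh^2(\hat x,x)\le\varepsilon^2$ and output a draw from $P_{\hat x}$.

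If $m\ge G\,T^2\varepsilon^{-2}(N/\varepsilon^2)^{1/(2^r-1)}$ with $G\ge1$, then $\rho_r\le\varepsilon^2/\sqrt G$. Take $G$ to be a large constant multiple of $\log^4(TN/\varepsilon)$, and apply Theorem 2(a).

### Lower bound

Take $M=N$, $T=\lceil\log^3N\rceil$ and $\ell=\lceil8\log(100N^2)\rceil$. Since $m\ge1$, we have $r=O(\log\log N)$. Use Case I with

$$R=r,\qquad a_1=N/(2rT),\qquad a_i=\sqrt{\eta a_{i-1}},\qquad S'=4C\,(1,\dots,1).$$

For large $N$, (5) holds and $|X|\le N$. Also $a_1\ge N/\log^4N\ge\eta\ge1/m$.

Put $\theta=2^{1-r}$. The definition of $m$ gives $N^\theta\ge m^{2-\theta}\log^{10}N$, so

$$a_r=\eta^{1-\theta}a_1^\theta\ge m^{\theta-1}N^\theta/\log^4N\ge m\log^6N .$$

Changing $C$ changes the mean of a floored measurement by at most $4T\nu$, and that mean is at least $a_r\nu pT/8$. By (6) and the chain rule,

$$I(C;Y^\circ)\le I(C;Y^\circ\mid\sigma)\le\frac{32mT}{pa_r}=o(1).$$

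By Pinsker's inequality and Lemma 6, every classifier based on $Y$ has error at least $0.48-o(1)$, which is at least $0.45$ for large $N$.

It remains to classify from $W$. Declare $C=0$ exactly when some set of at most $T/\ell$ letters is met by every observed word.

If $C=0$, every observed word meets $\bigcup_i\sigma^i$. The size of this set is binomial with mean at most $T/(2\ell)$, so the error is at most $e^{-T/(6\ell)}$.

If $C=1$, every word has rate at least $4T/n$. A fixed set of at most $T/\ell$ letters is avoided by at least $n/4$ words, and all of them go unobserved with probability at most $e^{-T}$. A union bound over sets gives error at most $(2/e)^T$.

Both errors are at most $1/N$ for large $N$. ∎

## F Proof of Corollary 1

For the first bound, couple $W$ and $\hat W$, with the same $C$, so that they differ with probability at most $\varepsilon$. Conditioning on whether they differ gives

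$$H(C\mid\hat W)\le H(C\mid W)+\varepsilon\log L+H_2(\varepsilon).$$

Data processing gives $I(C;Y)\ge I(C;\hat W)$, which proves the bound.

For the second, let $D=O(\Lambda^2\rho_r)$ be a bound on the risk in Theorem 2(a), chosen so that $D\ge\rho_r\ge\min\{N,T^2/m\}$. Obtain $z$ from Lemma 1 with $y=\hat x$ and $\kappa=T/D$. Then $X\le mNz$ and $\mathbb Eh^2(X,z)\le4D$.

Applying $\log v\le v-1$ at $v=\sqrt s$ gives, for all $s\ge0$,

$$s\log s-s+1\le\big(3+(\log s)_+\big)(\sqrt s-1)^2 .$$

Take $W$ and $Y$ independent given $X$. Since $z$ is a function of $Y$,

$$I(X;W)-I(X;Y)\le I(X;W\mid Y)\le\mathbb E\,\mathrm{KL}(P_X\|P_z)\le4(3+\Lambda)D=O(\Lambda^3\rho_r).\qquad∎$$
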